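\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Planar Blocking Slime Trail is in P\\ When the Token and Both Goals Share a Face}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Slime Trail, two players take turns moving one token along a self-avoiding path, each hoping to bring it to a goal of their own color. The PSPACE-completeness proofs of Ferland and Burke (2017) and Pham and Ferland (2026) forbid moves that cut the token off from all goals. The Portuguese school championships allow such moves, and a blocked player loses. We ask how this changes the complexity of the game. Our main result is a polynomial-time algorithm for the blocking game on planar graphs with one goal per player, provided that the token and both goals lie on a common face. It applies to a hexagonal board with its two goals on the rim as soon as the trail touches the rim. We use it to solve the empty $m\times n$ hexagonal board with $m,n\ge 6$, goals in the acute corners, and a start outside the two outermost rings: the first player wins exactly when $mn$ is even. When arbitrarily many goals and pre-slimed cells are allowed, the blocking game is in P for four-directional movement and PSPACE-complete for six- and eight-directional movement.
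\end{abstract}

\section{Introduction}

Slime Trail was invented by Bill Taylor in 1992. Two players share a token, which may never return to a cell it has left, and each tries to steer it to their own goal. The game is usually played on a square or hexagonal board, often with one goal per player \cite{ferland2017}. Under the name \emph{Rastros}, it is played in the Portuguese school championships of mathematical games.

Ferland and Burke \cite{ferland2017} showed that Slime Trail is PSPACE-complete on planar graphs. Pham and Ferland \cite{pham2026} extended this to square grids with four or eight directions of movement. Both papers use many goals, and both impose a \emph{reachability constraint}: after every move, some goal must still be reachable. The championship rule sheet \cite{rastros} has no such constraint. It lets the token enter a dead pocket and awards the game to the player who blocks the opponent. This raises a question that does not seem to have been asked: \emph{how hard is Slime Trail when blocking is allowed?}

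Without goals, the blocking game is Undirected Vertex Geography, which Fraenkel, Scheinerman, and Ullman \cite{fsu1993} solved with maximum matchings. Small changes tend to destroy that solution. The game becomes PSPACE-complete under mis\`ere play \cite{renault2015}, or when a single pass is available \cite{burke2021}. Bosboom et al.\ \cite{bosboom2020} observed that it stays in P if every vertex is reserved for one of the players, since the graph is then effectively bipartite. A goal in effect reserves only its neighbors, so their argument does not apply to boards with odd cycles.

\subsection{Variant Studied in This Paper}

We study \emph{Blocking Slime Trail}, the game on a graph with the winning conditions of \cite{rastros}. All of our results concern this variant.

\subsection{Our Contributions}

Our main result is that Blocking Slime Trail is in P on planar graphs with one goal per player, when the token and both goals share a face (Theorem~\ref{thm:main}). The algorithm repeatedly deletes the leftmost goal-to-goal path whose complement can be suitably matched, and the heart of the proof is that such a deletion does not change the winner. Working inward from an extreme path is an idea from the planar flow algorithm of Ford and Fulkerson \cite{ford1956}. Systems of disjoint paths completed by a matching were studied by Cunningham and Geelen \cite{cunningham1997}.

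We then determine the winner on empty hexagonal boards of size at least $6\times6$ with goals in the acute corners, for every start outside the two outermost rings (Theorem~\ref{thm:empty}).

Finally, we answer the question in the setting of \cite{pham2026}, where goals and slime may be placed freely. The four-directional game is in P, and so are the rotated eight-directional instances of \cite{pham2026} (Theorem~\ref{thm:bipartite}). Those instances therefore do not show that the championship rules are hard. A different reduction does, for both six and eight directions (Theorem~\ref{thm:hard}). We do not settle the eight-directional game with only one goal per player.

\section{Game Rules}

\subsection{Moving, Winning, and Losing}

\begin{definition}[Blocking Slime Trail]
A \emph{position} consists of a finite simple graph $G$, disjoint sets of blue and red \emph{goals}, a non-goal vertex $s$ holding the token, and a player to move, Blue or Red. The players alternately move the token to an adjacent unvisited vertex. If the token reaches a goal, the owner of that goal wins, whoever made the move. A player who cannot move is \emph{blocked} and loses.
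\end{definition}

The vertex holding the token counts as visited, and the other visited vertices are \emph{slimed}. Cells slimed before the given position are left out of $G$. Either set of goals may be empty. The \emph{winner} of a position is the player who has a winning strategy.

\subsection{Boards}

Cells are points of $\mathbb{Z}^2$. In the four-directional game, two cells are adjacent if they differ by $\pm(1,0)$ or $\pm(0,1)$. The six-directional game, played on a \emph{hexagonal board}, also allows $\pm(1,-1)$. The eight-directional game allows $\pm(1,1)$ as well. We write $[a,b]$ for an interval of integers. The $m\times n$ board is $[1,m]\times[1,n]$, and its \emph{rim} consists of its first and last rows and columns. The graph of a hexagonal board is planar, and the rim bounds its outer face.

\section{Preliminaries}

\subsection{Normal Positions}

Two simple changes preserve the winner. First, delete all edges between goals, and split each goal of degree $d$ into $d$ goals of the same color, one on each of its edges. Second, attach a new leaf to $s$, put the token on it, and let the other player make the forced first move. We then call this leaf $s$.

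\begin{definition}[Normal Position]
The \emph{terminals} of a position are its goals and its starting vertex $s$. The position is \emph{normal} if every terminal has degree at most one.
\end{definition}

\begin{definition}[Disc Position]
A \emph{disc position} is a normal position drawn without crossings in a closed disc, so that the drawing meets the boundary exactly in the terminals. In clockwise order, these must be $s$, then all red goals, then all blue goals.
\end{definition}

Both kinds of position are preserved by deleting vertices other than $s$. For a path or vertex set $Q$, we write $G-Q$ for the result of deleting its vertices. The terminals of a subgraph are those it inherits from $G$.

\subsection{Covers and Pairing Strategies}

For the rest of this section, $G$ is a normal position.

\begin{definition}[Covers and Links]
A \emph{cover} of a subgraph is a matching in it that covers all of its nonterminal vertices. A subgraph with a cover is \emph{coverable}. A path $Q$ is \emph{removable} if $G-Q$ is coverable. A \emph{link} is a path from a red goal to a blue goal.
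\end{definition}

We will often use the fact that \emph{a path with a terminal end is coverable}: pair consecutive vertices, starting from the other end. We say that an edge \emph{leaves} a path or vertex set if exactly one of its ends lies there.

A strategy is \emph{covering} if the unvisited vertices induce a coverable graph whenever the opponent is to move. A player \emph{plays by} a matching $M$ by always moving the token to the $M$-partner of its current vertex.

\begin{lemma}\label{lem:pairing}
Let the token be at $u$ and let $W$ be either player. Suppose a matching $M$ covers every unvisited nonterminal, covers no slimed vertex, and covers $u$ if and only if $W$ is to move. Then playing by $M$ is a covering strategy for $W$ that always supplies a move. If $W$ loses with it, the trail $Q$ from $u$ ends at an opposing goal, alternates between edges in and out of $M$, and contains every edge of $M$ that it meets.
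\end{lemma}

\begin{proof}
By induction, whenever the opponent is to move, the edges of $M$ that $W$ has not yet used form a cover of the unvisited vertices. The opponent therefore moves along an edge outside $M$, either to a goal or to a vertex with an unvisited partner. Hence $W$ can lose only at an opposing goal. That goal has just one edge, which lies on $Q$, and any other edge of $M$ meeting $Q$ was used by $W$.
\end{proof}

\subsection{Matching Background}

Perfect matchings and maximum-weight matchings can be found in polynomial time \cite{lovasz1986}. We also need the following part of the Gallai--Edmonds theorem \cite{lovasz1986}. In any graph, let $D$ be the set of vertices missed by some maximum matching, and let $A$ be the set of vertices outside $D$ with a neighbor in $D$. Then every maximum matching matches the vertices of $A$ into distinct components of the subgraph induced by $D$, and pairs all but one vertex of each such component within that component.

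\begin{lemma}\label{lem:two}
Let $M_1,M_2$ be matchings and let $x\ne y$. Suppose each of $x,y$ is covered by exactly one of the matchings, and every other vertex by both or neither. Then $M_1\cup M_2$ contains an $x$--$y$ path that no edge of $M_1$ leaves.
\end{lemma}

\begin{proof}
In $M_1\triangle M_2$, the vertices $x,y$ have degree one and all others have degree zero or two. The component of $x$ is the required path.
\end{proof}

\begin{lemma}\label{lem:test}
Given a subgraph $H$ and vertices $x\neq y$ of $H$, one can find in polynomial time an $x$--$y$ path $Q$ in $H$ with $H-Q$ coverable, or report that there is none.
\end{lemma}

\begin{proof}
Let $Z$ be the set of terminals of $H$ other than $x,y$. Such a path exists if and only if $H$ has matchings $M_1,M_2$ as in Lemma~\ref{lem:two} that both cover every vertex outside $Z\cup\{x,y\}$. Indeed, given $Q$, we extend a cover of $H-Q$ by the odd-numbered edges of $Q$ to get $M_1$, and by the even-numbered edges to get $M_2$. The converse is Lemma~\ref{lem:two}.

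There are four ways to decide which matching covers $x$ and which covers $y$. For each of them, take two copies of $H$, delete each of $x,y$ from the copy that should miss it, and join the two copies of every vertex of $Z$ by an edge. The perfect matchings of this graph correspond to the desired pairs $M_1,M_2$.
\end{proof}

\section{Main Result}

We first state the main theorem and reduce it to disc positions, which are solved in Section~\ref{sec:algorithm}.

\begin{theorem}\label{thm:main}
Consider Blocking Slime Trail on a plane graph with one red goal and one blue goal, where some face is incident with both goals and with the token. The winner, and the moves of a winning strategy, can be computed in polynomial time. The same holds for every disc position, with any number of goals.
\end{theorem}

\begin{proof}
Delete any edge between the goals. Choose a point $z$ in the common face, and join it to the token and to the two goals by internally disjoint arcs in that face. Remove from the sphere a thin open neighborhood of the two arcs that lead to the goals. What remains is a closed disc. The cut ends of the edges at each goal lie consecutively on its boundary, and we take them as the split goals. The cut end of the third arc lies between the red and blue blocks, and we take it as the new starting leaf. After a reflection if necessary, this is a disc position equivalent to the original game. Lemma~\ref{lem:correct} completes the proof.
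\end{proof}

\begin{corollary}\label{cor:hex}
On a hexagonal board with one goal per player, both on the rim, Blocking Slime Trail can be solved in polynomial time from every position in which the trail has touched the rim.
\end{corollary}

\begin{proof}
Once the slimed cells are deleted, the token and both goals lie on the outer face.
\end{proof}

\section{The Peeling Algorithm}\label{sec:algorithm}

\subsection{Overview of the Algorithm}

A single matching is not always enough to win. Take a path $r,p,q,b$ from a red goal to a blue goal, add a vertex $z$ adjacent to $p$ and $q$, and let Blue start from a leaf attached to $z$. After Blue moves to $z$, Blue wins by answering $p$ with $q$ and answering $q$ with $b$. No other answers work, and no matching contains both. Blue must keep the path in reserve, and pair its vertices only after seeing where Red steps onto it.

The algorithm finds the paths that should be kept in reserve. Phase~1 deletes vertices until the graph is coverable. Phase~2 deletes leftmost removable links until no removable link remains. Phase~3 solves the remaining game with a single matching. Only Phase~2 uses planarity.

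\subsection{Phase 1: Making the Graph Coverable}

\begin{lemma}\label{lem:clean}
If a normal position $G$ is not coverable, one can find in polynomial time a nonempty set $X$ of nonterminals and a matching $M$ with the following property: when the token first enters $X$, the player to move wins by playing by $M$. Consequently, $G$ and $G-X$ have the same winner.
\end{lemma}

\begin{proof}
Let $M$ cover as many nonterminals as possible, and let $x$ be a nonterminal that it misses. Let $X$ be the set of vertices on $M$-alternating paths starting at $x$, including $x$ itself. No such path of odd length ends at an uncovered vertex, and none of even length ends at a terminal, since switching $M$ along it would cover more nonterminals. A terminal at the end of an odd path would be uncovered, because it has only one edge. Thus $X$ contains no terminal, and $M$ pairs the vertices of $X\setminus\{x\}$ among themselves.

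So $M$ restricts to a maximum matching of $G[X]$. Let $D$ be the Gallai--Edmonds set of $G[X]$. Comparing $M$ with the other maximum matchings shows that $D$ consists of the ends of the even alternating paths from $x$. Hence every neighbor of $D$ in $G$ lies in $X$, and $A=X\setminus D$. These sets can be computed, since a vertex $v\in V(M)\cup\{x\}$ is in $D$ exactly when $G[V(M)\cup\{x\}]-v$ has a perfect matching.

The token must first enter $X$ at a vertex of $A$. Let $W$ be the player then to move. We claim that $W$ can always play by $M$, and always lands in $D$. From $A$, the matching leads to the one vertex of a component of $G[D]$ that is not paired within that component. From $D$, the opponent either moves to $A$ or stays in the current component. In the latter case the exceptional vertex of the component has been visited, so the new vertex has its partner in the component. Partners are always unvisited, as edges of $M$ are used whole. This proves the claim. The token thus stays in $X$ until the opponent is blocked.

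The winner of $G-X$ now wins $G$ by following the same strategy until the opponent enters $X$.
\end{proof}

\subsection{Phase 2: Removing Links}

Let $P=p_0p_1\dots p_\ell$ be a link in a disc position, with $p_0$ red and $p_\ell$ blue. It divides the disc into a \emph{near side}, which contains $s$, and a \emph{far side}. The far side is on the left as one walks from $p_0$ to $p_\ell$.

\begin{definition}[Leftmost Link]
A removable link $P$ is \emph{leftmost} if
\begin{enumerate}
\item[(L1)] no removable link starts at a red goal strictly on the far side of $P$, and
\item[(L2)] no removable link begins with a segment $p_0\dots p_a$ and then takes an edge into the far side of $P$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:find}
In a disc position, one can find a leftmost removable link in polynomial time, or report that no link is removable.
\end{lemma}

\begin{proof}
We can test whether a path $p_0\dots p_a$ from a red goal extends to a removable link. If $p_a$ is a blue goal, this is a test for a cover. Otherwise, apply Lemma~\ref{lem:test} in $G-\{p_0,\dots,p_{a-1}\}$ to $p_a$ and each blue goal.

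Start at the last red goal, in clockwise order from $s$, that begins a removable link. At each later vertex, scan the edges clockwise from the edge of arrival, and take the first one that keeps the path extendable. The choice of start gives (L1), and the later choices give (L2).
\end{proof}

The next lemma is the key step. It shows that stepping onto a leftmost link loses, for either player, as long as the unvisited vertices off the link are coverable.

\begin{lemma}\label{lem:step}
Let $P=p_0\dots p_\ell$ be a leftmost removable link in a disc position $G$. Suppose the token has followed a path $T$ from $s$ to $u=p_i$ that meets $P$ only at $u$, and suppose $G-P-T$ has a cover $N$. Let $W$ be the player to move. Form $M$ by adding to $N$ every second edge of $P$, chosen so that $u$ is paired with $p_{i+1}$ if $W$ is Blue and with $p_{i-1}$ if $W$ is Red. Then playing by $M$ is a covering winning strategy for $W$.
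\end{lemma}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}
\draw[gray] (0,0) circle (2.8);
\draw[very thick] (-2.8,0) -- (2.8,0);
\draw[very thick,green!50!black] (0,-2.8) -- (0,0);
\draw[thick,dashed] (-1.4,0) .. controls (-1.2,1.4) and (1.2,1.4) .. (1.4,0);
\foreach \t in {150,180,215} \fill[red!80!black] (\t:2.8) circle (3pt);
\foreach \t in {30,0,-35} \fill[blue!80!black] (\t:2.8) circle (3pt);
\foreach \x in {-1.4,0,1.4} \fill (\x,0) circle (2pt);
\fill (0,-2.8) circle (2pt);
\node[left] at (-2.9,0) {$p_0$};
\node[right] at (2.9,0) {$p_\ell$};
\node[below] at (-1.4,0) {$p_a$};
\node[below] at (1.4,0) {$p_c$};
\node[above] at (0,0) {$u=p_i$};
\node[below] at (0,-2.8) {$s$};
\node[right] at (0,-2.1) {$T$};
\node at (0,1.35) {$E$};
\node at (0,2.2) {\small far side};
\node at (-1.2,-1.2) {\small red pocket};
\node at (1.2,-1.2) {\small blue pocket};
\end{tikzpicture}
\caption{The link $P$ and the trail $T$ cut the disc into three regions. The dashed path $E$ is a bridge.}
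\label{fig:disc}
\end{figure}

\begin{proof}
The ends of $P$ are leaves, so $0<i<\ell$. The matching $M$ is a cover of $G-(T-u)$, and Lemma~\ref{lem:pairing} applies to it. We show that a loss for $W$ would contradict (L1) or (L2). Both $T$ and $T-u$ are coverable, since they have the terminal end $s$. Thus, when we cover the complement of a new link, we may treat $u$ as part of $T$ or not, as we please.

The trail $T$ cuts the near side into two regions (Figure~\ref{fig:disc}). The \emph{red pocket} meets $P$ along $p_0\dots p_i$ and has only red goals. The \emph{blue pocket} meets $P$ along $p_i\dots p_\ell$ and has only blue goals.

Consider a path of positive length that starts on $P$, uses no edge of $P$, has its inner vertices in $G-P-T$, and contains every edge of $N$ that it meets. Call it an \emph{ear} if it ends on $P$, and a \emph{tail} if it ends at a goal off $P$. An ear or tail $E$ lies in the far side or in one of the pockets, and $N$ restricts to a cover of $G-P-T-E$. A \emph{bridge} is an ear in the far side with ends $p_a,p_c$, where $a<i<c$.

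\medskip\noindent\textbf{Step 1: No tail lies in the far side.}
Suppose that one starts at $p_a$. If it ends at a red goal, follow it backward and continue along $p_a\dots p_\ell$. If it ends at a blue goal, follow $p_0\dots p_a$ and then the tail. Either way we obtain a link, and the unused part of $P$ has a terminal end. The new link is therefore removable, contrary to (L1) or (L2).

\medskip\noindent\textbf{Step 2: Every bridge has $a\equiv i\equiv c\pmod 2$.}
Reroute $P$ along the bridge. The vertices of $P$ left unused are $p_{a+1},\dots,p_{c-1}$. If $c-a$ is odd, they can be paired consecutively. If $i-a$ and $c-i$ are both odd, those on each side of $u$ can be paired consecutively, and $u$ can be treated as part of $T$. In both cases the new link is removable, contrary to (L2). So $i-a$ and $c-i$ are both even.

\medskip\noindent\textbf{Step 3: A losing play uses a bridge.}
Suppose $W$ loses, and let $Q$ be the trail from $u$ to an opposing goal. By Lemma~\ref{lem:pairing}, $Q$ is made up of edges of $P$, ears, and possibly a final tail. Call $p_0\dots p_{i-1}$ Red's half of $P$, and $p_{i+1}\dots p_\ell$ Blue's half. The first move of $Q$ enters $W$'s half, and $Q$ never returns to $u$. By Step~1, the last vertex of $Q$ on $P$ is in the opponent's half. An ear in a pocket cannot join the two halves. So $Q$ changes halves at least once, and does so only along bridges.

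\medskip\noindent\textbf{Step 4: The case where $W$ is Red.}
Let $E$ be the last bridge on $Q$. It is traversed from $p_a$ to $p_c$, and the remaining part $Q_2$ of $Q$, from $p_c$ to a blue goal, avoids $p_0,\dots,p_i$. Hence $p_0\dots p_a$, $E$, and $Q_2$ together form a link $P'$.

Since $p_{i-1}p_i\in M$ and $a\equiv i\pmod 2$, we have $p_ap_{a+1}\notin M$. So no edge of $M$ leaves $p_0\dots p_a$. None leaves the interior of $E$. None leaves $Q_2$ either, because $Q$ contains every edge of $M$ that it meets and the last edge of $E$ is not in $M$. Thus $M$ restricts to a cover of $G-P'-(T-u)$. The link $P'$ is removable, contrary to (L2).

\medskip\noindent\textbf{Step 5: The case where $W$ is Blue.}
Let $E$ be the first bridge on $Q$. It is traversed from $p_c$ to $p_a$. The part $Q_1$ of $Q$ from $u$ to $p_c$ avoids $p_0,\dots,p_{i-1}$ and the interior of $E$. It is alternating, and both its first and last edges are in $M$. Let $K$ be the subgraph induced by $p_{i+1},\dots,p_\ell$ and the vertices of $Q_1-u$. Let $N_1$ be the set of edges of $N$ on $Q_1$. Regarding $Q_1$ as an edge set, define two matchings of $K$:
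\begin{align*}
M_1&=\bigl(N_1\cup\{p_ip_{i+1},\,p_{i+2}p_{i+3},\dots\}\bigr)\,\triangle\, Q_1,\\
M_2&=N_1\cup\{p_{i+1}p_{i+2},\,p_{i+3}p_{i+4},\dots\}.
\end{align*}
Switching along $Q_1$ uncovers exactly $u$ and $p_c$, so $p_c$ is covered only by $M_2$. The goal $p_\ell$ is covered only by $M_1$ if $\ell-i$ is odd, and only by $M_2$ otherwise. All other vertices of $K$ are covered by both. By Lemma~\ref{lem:two}, $K$ has a path $S$ from $p_c$ to $p_\ell$ such that $K-S$ has a perfect matching.

Now $p_0\dots p_a$, $E$, and $S$ together form a link. Its complement splits into four coverable pieces:
\begin{itemize}
\item the graph $K-S$;
\item the path $p_{a+1}\dots p_i$, which has an even number of vertices by Step~2;
\item the path $T-u$;
\item the graph $G-P-T-Q_1-E$, which is covered by the edges of $N$ in it.
\end{itemize}
This link is therefore removable, again contrary to (L2).
\end{proof}

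\begin{lemma}\label{lem:peel}
Let $P$ be a leftmost removable link in a disc position $G$. A player who has a covering winning strategy in $G-P$ also has one in $G$.
\end{lemma}

\begin{proof}
The player follows the given strategy while the token avoids $P$. This is covering in $G$ because $P$ is coverable. Suppose the opponent moves onto $P$, completing a trail $T$. Then $G-P-T$ was the unvisited part of $G-P$ on the opponent's turn, so it has a cover. Lemma~\ref{lem:step} supplies the rest of the strategy.
\end{proof}

\subsection{Phase 3: Positions Without Removable Links}

\begin{lemma}\label{lem:base}
Let $G$ be a coverable normal position with no removable link. The second player wins if and only if $G-s$ is coverable and no removable path joins $s$ to a goal of the first player. The winner has a covering winning strategy that plays by one matching, which can be found in polynomial time.
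\end{lemma}

\begin{proof}
By symmetry, assume that Blue moves first. There are three cases, which can be distinguished using Lemma~\ref{lem:test} and a test for a cover. Each uses Lemma~\ref{lem:pairing}.

\emph{Case 1: A removable path $Q$ joins $s$ to a blue goal.} Let $M$ consist of a cover of $G-Q$ and the odd-numbered edges of $Q$, counted from $s$. Suppose Blue plays by $M$ and loses along a trail $Q'$. Let $w$ be the last vertex of $Q'$ on $Q$, and let $Q''$ be the part of $Q'$ after $w$. Both $Q$ and $Q'$ contain the neighbor of $s$, so $w\ne s$. Follow $Q''$ backward from its red goal, step to $w$, and continue along $Q$ to the blue goal. This is a link. No edge of $M$ leaves $Q$ or $Q''$, and the unused part of $Q$ has the terminal end $s$. So the link is removable, a contradiction. Hence Blue wins.

\emph{Case 2: There is no such path, and $G-s$ has a cover $M$.} If Red played by $M$ and lost, the trail would be a removable path from $s$ to a blue goal. Hence Red wins.

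\emph{Case 3: There is no such path, and $G-s$ is not coverable.} Any cover $M$ of $G$ then covers $s$. If Blue played by $M$ and lost along $Q'$, then $G-Q'$ would be coverable. So would $Q'-s$, which ends at a goal, and together they would give a cover of $G-s$. Hence Blue wins.
\end{proof}

Phases~1 and~3 already solve one kind of endgame on every board, including the eight-directional one.

\begin{corollary}
On arbitrary graphs, Blocking Slime Trail is in P when all goals reachable from the token have the same color.
\end{corollary}

\begin{proof}
Make the position normal and discard the components that do not contain $s$. There are now no links. Apply Lemma~\ref{lem:clean} until the graph is coverable, and then apply Lemma~\ref{lem:base}.
\end{proof}

\subsection{Correctness of the Algorithm}

\begin{lemma}\label{lem:correct}
For a disc position, the winner and the moves of a winning strategy can be computed in polynomial time.
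\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:clean} repeatedly to reach a coverable disc position $G_0$ with the same winner. While $G_{j-1}$ has a removable link, find a leftmost one $P_j$ by Lemma~\ref{lem:find} and put $G_j=G_{j-1}-P_j$. Each $G_j$ is coverable because $P_j$ was removable. Every round of either phase deletes a vertex, so we reach a position $G_k$ without removable links in polynomial time.

Lemma~\ref{lem:base} gives the winner of $G_k$ and a covering winning strategy. By Lemma~\ref{lem:peel}, the same player has a covering winning strategy in each of $G_{k-1},\dots,G_0$, and therefore wins the original position. To carry out the strategy, the winner only needs to maintain a matching. It is replaced as in Lemma~\ref{lem:step} when the opponent steps onto a link still held in reserve, and as in Lemma~\ref{lem:clean} when the opponent enters a set deleted in Phase~1. Each replacement takes polynomial time.
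\end{proof}

\section{The Empty Hexagonal Board}

A game that starts in the middle of the board is not covered by Corollary~\ref{cor:hex}. On an empty board, however, the winner can choose the moment at which the trail first touches the rim.

\begin{theorem}\label{thm:empty}
Let $m,n\ge6$. Consider Blocking Slime Trail on the empty $m\times n$ hexagonal board, with a red goal at $(1,1)$, a blue goal at $(m,n)$, and the token anywhere in $C=[3,m-2]\times[3,n-2]$. The first player wins if and only if $mn$ is even.
\end{theorem}

\begin{proof}
Let $s$ be the starting cell. If $mn$ is even, then $C$ has a side of even length, and hence a perfect matching. In this case let $W$ be the first player.

If $mn$ is odd, let $W$ be the second player. Translate $C$ to $[1,a]\times[1,b]$, where $a,b\ge3$ are odd. Go up column~1, and then snake through rows $b,b-1,\dots,3$ in the remaining columns, ending at $(a,3)$. Continue through
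\[
(a,2),\,(a,1),\,(a-1,2),\,(a-1,1),\,\dots,\,(2,2),\,(2,1)
\]
and return to $(1,1)$. This is a Hamiltonian cycle of odd length, so $C-s$ has a perfect matching.

In both cases $W$ plays by this matching while the token stays in $C$. Either the opponent is blocked, or the opponent moves out of $C$ to a cell $u$. At that point the unvisited cells of $C$ are perfectly matched. The cell $u$ lies in the band
\[
B=\bigl([3,m]\times[1,2]\bigr)\cup\bigl([m-1,m]\times[3,n-2]\bigr)
\]
or in its image under a half-turn of the board, since the two remaining $2\times2$ corner blocks have no neighbor in $C$. The half-turn exchanges the goals, and our argument will not depend on the color of $W$. So we may assume that $u\in B$.

Match the first rectangle of $B$ by vertical pairs and the second by horizontal pairs. The partner $v$ of $u$ is on the rim, and $W$ moves there. Make the new position into a disc position as in Theorem~\ref{thm:main}. It has two disjoint links, running between copies of the goals through the cells
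\begin{align*}
P_1&:\ (1,2),\dots,(1,n),\dots,(m-1,n),\\
P_2&:\ (2,1),\dots,(2,n-1),\dots,(m,n-1).
\end{align*}
Deleting them leaves only the starting leaf, its neighbor $v$, and the unvisited cells of $C\cup B$. This graph has no goals and has a perfect matching. The forced move from the leaf to $v$ belongs to $W$, so playing by that matching is a covering winning strategy for $W$ there.

It also follows that $P_1$ is removable, and that $P_2$ is removable once $P_1$ is deleted. Nothing lies on the far side of $P_1$, and after its deletion nothing lies on the far side of $P_2$. So each is leftmost in turn, and two applications of Lemma~\ref{lem:peel} show that $W$ wins.
\end{proof}

\section{Extension to Arbitrarily Placed Goals}

We now allow any number of goals and any set of pre-slimed cells, as in \cite{pham2026}.

\subsection{Four-Directional Movement}

\begin{theorem}\label{thm:bipartite}
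Blocking Slime Trail is in P on bipartite graphs, with any number of goals. In particular, the four-directional game is in P.
\end{theorem}

\begin{proof}
Make the position normal and keep only the component of $s$. The graph is still bipartite, so each vertex can be entered by only one player. If a goal can be entered only by its owner's opponent, then entering it loses, and we may delete it. Every other goal may be made an ordinary leaf, since its owner still wins on entering it by blocking the opponent. What remains is Undirected Vertex Geography, which the first player wins if and only if every maximum matching covers $s$ \cite{fsu1993}.
\end{proof}

This is close to the observation of \cite{bosboom2020} mentioned in the introduction. The eight-directional instances of \cite{pham2026} are isomorphic to four-directional ones, so they too become easy when blocking is allowed.

\subsection{Diode Gadget}

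Hardness requires odd cycles. As in \cite{renault2015,burke2021}, we simulate each arc of a directed graph by an undirected gadget. Our gadget sends two routes of opposite parity through one vertex, an idea taken from the crossover of \cite{ferland2017}.

Let $W$ be a player and $L$ the opponent. The \emph{diode from $x$ to $y$ owned by $W$} consists of the paths $x,v_1,v_2,v_3,v_4,y$ and $v_4,w_1,w_2,v_2$, together with three leaves. Goals of $W$ are attached to $v_1$ and $v_3$, and a goal of $L$ is attached to $w_2$ (Figure~\ref{fig:diode}).

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[x=1.5cm,y=1.3cm,
  every node/.style={circle,draw,thick,minimum size=0.75cm,inner sep=0pt}]
\node (x) at (0,0) {$x$};
\foreach \j in {1,2,3,4} \node (v\j) at (\j,0) {$v_{\j}$};
\node (y) at (5,0) {$y$};
\node (w1) at (4,-1) {$w_1$};
\node (w2) at (2,-1) {$w_2$};
\node[fill=blue!80] (b1) at (1,1) {};
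\node[fill=blue!80] (b3) at (3,1) {};
\node[fill=red!80] (r) at (1,-1) {};
\draw[thick] (x)--(v1)--(v2)--(v3)--(v4)--(y);
\draw[thick] (v4)--(w1)--(w2)--(v2);
\draw[thick] (v1)--(b1) (v3)--(b3) (w2)--(r);
\end{tikzpicture}
\caption{A diode from $x$ to $y$ owned by Blue.}
\label{fig:diode}
\end{figure}

\begin{lemma}\label{lem:diode}
Suppose the interior of a diode is unvisited. If $W$ enters it from $x$, then play follows $v_1,v_2,v_3,v_4$ and $W$ moves to $y$. A player who deviates from this route loses, and $W$ loses if $y$ is slimed. If $L$ enters the diode from $y$, then $L$ loses.
\end{lemma}

\begin{proof}
In the forward direction, $L$ moves from $v_1$ and $v_3$, where the only alternative is a goal of $W$. If $W$ moves from $v_2$ to $w_2$, then $L$ takes the goal there. If $W$ moves from $v_4$ to $w_1$, then $L$ moves to $w_2$. Since $v_2$ is slimed, $W$ must then enter $L$'s goal.

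In the backward direction, $L$ moves to $v_4$ and $W$ answers with $w_1$. Then $L$ must move to $w_2$, and $W$ moves to $v_2$. Now $L$ must move to $v_1$ or $v_3$, and $W$ takes the adjacent goal.
\end{proof}

\subsection{Six- and Eight-Directional Movement}

\begin{theorem}\label{thm:hard}
Blocking Slime Trail is PSPACE-complete in each of the following settings:
\begin{enumerate}
\item[(a)] planar graphs of maximum degree three, with arbitrarily many goals;
\item[(b)] arbitrary graphs, with one goal per player;
\item[(c)] six-directional boards, and eight-directional boards, with arbitrarily many goals and pre-slimed cells.
\end{enumerate}
\end{theorem}

\begin{proof}
A game has fewer moves than there are vertices, so depth-first search decides it in polynomial space.

(a) In Generalized Geography, the players move a token along the arcs of a directed graph to unvisited vertices, and a blocked player loses. This game is PSPACE-complete on planar bipartite directed graphs of maximum total degree three \cite{lichtenstein1980}. The bipartition determines who moves from each vertex. Replace each arc $(x,y)$ by a diode owned by the player who moves from $x$. This preserves planarity and the degree bound. By Lemma~\ref{lem:diode}, every legal Geography move corresponds to a forward passage, after which the correct player is to move, and every other choice loses. So the winner is unchanged.

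(b) Identify all blue goals of the graph from (a), and likewise all red goals.

(c) Replacing an edge $vv'$ by a path $v,t,t',v'$ preserves the winner. Indeed, a player who moves from $v$ to $t$ receives the forced reply $t'$, and then either moves to $v'$ or is blocked because $v'$ is slimed. The other direction is the same. It therefore suffices to realize the graph from (a), with each edge replaced by a path of odd length, as an induced subgraph of a board of polynomial size. All other cells are pre-slimed.

A planar graph of maximum degree at most four has a crossing-free drawing along grid lines, of polynomial area, which can be found in polynomial time \cite{tamassia1989}. Scale such a drawing by $20$. Under four-directional adjacency, its lattice points induce a subdivision of the graph in which every edge contains a long straight stretch. The coordinates below are local.

For eight directions, apply the map $(x,y)\mapsto(x-y,x+y)$, following \cite{pham2026}. Two image points are adjacent exactly when their preimages are orthogonally adjacent. If an edge has become a path of even length, choose four consecutive cells in the middle of one of its stretches. Up to reflection, they are $(0,0),(1,1),(2,2),(3,3)$. Replace the middle two by $(1,0),(2,1),(3,2)$. The path stays induced, and its length grows by one.

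For six directions, keep the scaled drawing. An unwanted adjacency occurs only at a point with arms going east and north, or west and south. The symmetries $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$ let us assume that the point is $(0,0)$ and that its arms go east, north, and possibly west. If there is no western arm, delete $(0,0)$. If there is one, replace $(0,0)$ by $(-1,1)$. In both cases $(0,1)$ takes over the role of $(0,0)$, and we obtain an induced subdivision. To lengthen a path by one, choose cells $(0,0),(1,0),(2,0)$ in the middle of a stretch and replace $(1,0)$ by $(0,1),(1,1)$. For a vertical stretch, exchange the coordinates.
\end{proof}

\section{Conclusion}

Allowing a player to be blocked changes the complexity of Slime Trail. The four-directional game, which is PSPACE-complete under the reachability constraint \cite{pham2026}, becomes a matching problem. On planar graphs with odd cycles, a single matching no longer suffices. Even so, the game with one goal per player is in P when the token and both goals share a face, because leftmost removable links can be deleted without changing the winner. Theorem~\ref{thm:hard} shows that neither planarity alone nor having one goal per player is enough, unless $\mathrm{P}=\mathrm{PSPACE}$.

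\subsection{Future Work}

We leave three questions about the blocking game.

\begin{enumerate}
\item Is the planar game in P when its two goals share a face but the token does not? The trail then need not separate the two pockets used in Lemma~\ref{lem:step}.
\item What is the complexity of the eight-directional game with just two goals, in opposite corners? This generalizes the championship board. Our algorithm does not apply, because the token can cross a diagonal step of its own trail.
\item Does the algorithm for disc positions extend to red and blue goals that are interleaved along the boundary?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{bosboom2020}
J.~Bosboom, C.~Chen, L.~Chung, S.~Compton, M.~Coulombe, E.~D. Demaine, M.~L. Demaine, et al.
Edge matching with inequalities, triangles, unknown shape, and two players.
arXiv:2002.03887, 2020.

\bibitem{burke2021}
K.~Burke, M.~Ferland, and S.-H. Teng.
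Winning the war by (strategically) losing battles: Settling the complexity of Grundy-values in Undirected Geography.
arXiv:2106.02114, 2021.

\bibitem{cunningham1997}
W.~H. Cunningham and J.~F. Geelen.
The optimal path-matching problem.
\emph{Combinatorica}, 17:315--337, 1997.

\bibitem{ferland2017}
M.~Ferland and K.~Burke.
Computational properties of Slime Trail.
arXiv:1712.04496, 2017.

\bibitem{ford1956}
L.~R. Ford and D.~R. Fulkerson.
Maximal flow through a network.
\emph{Canadian Journal of Mathematics}, 8:399--404, 1956.

\bibitem{fsu1993}
A.~S. Fraenkel, E.~R. Scheinerman, and D.~Ullman.
Undirected edge geography.
\emph{Theoretical Computer Science}, 112:371--381, 1993.

\bibitem{lichtenstein1980}
D.~Lichtenstein and M.~Sipser.
GO is polynomial-space hard.
\emph{Journal of the ACM}, 27:393--401, 1980.

\bibitem{lovasz1986}
L.~Lov\'asz and M.~D. Plummer.
\emph{Matching Theory}.
North-Holland, 1986.

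\bibitem{pham2026}
A.~Pham and M.~Ferland.
Cardinal Grid Slime Trail is PSPACE-complete.
arXiv:2608.05118, 2026.

\bibitem{rastros}
\emph{Rastros}: board and rule sheet.
Campeonato Regional de Jogos Matem\'aticos, Madeira.
\url{https://projetosdre.madeira.gov.pt/crjmram/wp-content/uploads/sites/5/2024/07/Tabuleiro-regras_Rastros.docx}.

\bibitem{renault2015}
G.~Renault and S.~Schmidt.
On the complexity of the mis\`ere version of three games played on graphs.
arXiv:1401.0400, 2014.

\bibitem{tamassia1989}
R.~Tamassia and I.~G. Tollis.
Planar grid embedding in linear time.
\emph{IEEE Transactions on Circuits and Systems}, 36:1230--1234, 1989.

\end{thebibliography}

\end{document}
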